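# The Exact Value of Machine Learning Predictions in Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When evaluations of an objective are costly, it is natural to consult a cheap predictor first. Chen and Tong (2026) model the objective and the predictor as Gaussian processes with correlation $\rho$, and prove a regret bound of order $\sqrt{\beta_T\gamma_TT}$. We determine the optimal expected regret in their model, including its leading constant. For smooth kernels on a cube of any dimension, with noise variance $\eta^2$, it equals $\eta\sqrt T\,[V((1-\rho^2)\sqrt T/\eta)+o(1)]$ uniformly in $\rho$, where $V$ is the value of an experimental design problem. Its order is $\min\{(1-\rho^2)T,\sqrt T\}$, with no logarithmic factor. For every fixed $|\rho|<1$, the leading constant is $\eta$ times the expected dimension of the face containing the maximizer. At $\rho=0$, this closes the gap between the known upper and lower bounds for ordinary Bayesian optimization. We also obtain $\tilde O(\sqrt T)$ regret for every rougher Matérn kernel.

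## 1. Introduction

An experimenter often has two sources of information about a design: an expensive measurement and a nearly free machine learning prediction. The predictor can be queried at scale before the experiment starts. We ask how much regret this can save.

Chen and Tong (2026) pose the question for a two-output Gaussian process (GP). Their algorithm, PA-GP-UCB, adds a control variate to GP-UCB (Srinivas et al., 2010). Their main theorem states that, with high probability,
$$R_T\le\sqrt{C_1\beta_TT\,[1-(1-R)\rho^2]\,\gamma_T}+\frac{\pi^2}{6},\qquad C_1=\frac{8}{\log\big(1+\frac{1-\rho^2}{\eta^2+\rho^2\eta_{\rm ML}^2}\big)}.\tag{1}$$
Here $\beta_T\asymp\log T$, $\gamma_T$ is the maximum information gain, and $R\in(0,1]$ measures offline coverage. Since $\log(1+x)\le x$, the right side is at least $\eta\sqrt{8\beta_T\gamma_TT}$, however good the predictor is.

Sharper bounds are now known without any predictor. The best we know of are due to Zheng (2026). They give expected regret $O(\sqrt T\log\log T)$ for the squared exponential (SE) kernel and $O(\sqrt{T\log T}\log\log T)$ for Matérn kernels with $\nu>2$, against a lower bound of $\Omega(\sqrt T)$. To decide whether predictions improve the leading constant, one needs bounds that match exactly.

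Our contributions are the following.

- We find the optimal expected regret up to $o(\sqrt T)$, uniformly in $\rho$, for a class containing the SE kernel and all Matérn kernels with $\nu>2$.
- We show that predictions lower the optimal leading constant precisely when $1-\rho^2=O(T^{-1/2})$. For any fixed $|\rho|<1$, unlimited offline data leave it unchanged.
- We attain the optimum with $\tilde O(T^{1+d/4})$ offline queries. The sufficient design of Chen and Tong uses about $(T/R)^{1+d/2}$.
- For Matérn kernels with $0<\nu\le2$, we prove expected regret $\tilde O(\min\{(1-\rho^2)T,\sqrt T\})$. Where (1) applies to these kernels, it gives $\tilde O(T^{(\nu+d)/(2\nu+d)})$.

Appendix A discusses earlier work and the origins of our techniques.

## 2. Problem Statement and Preliminaries

Let $\mathcal X=[0,1]^d$. The ground-truth oracle returns $f(x)$ plus $\mathcal N(0,\eta^2)$ noise, with $\eta>0$. The prediction oracle returns $g(x)=f^{\rm ML}(x)$ plus $\mathcal N(0,\eta_{\rm ML}^2)$ noise. All noise variables are independent. An algorithm first collects a dataset $\mathcal D^{\rm off}$ from finitely many prediction queries of its choice. It then selects $x_1,\dots,x_T$ sequentially and observes both oracles at each point.

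**Objective.** The cumulative regret is $R_T=\sum_{t\le T}r_t$, where $r_t=\max f-f(x_t)$. Let $\mathcal R^*(T,\rho)$ be the infimum of $\mathbb E R_T$ over all algorithms and all offline budgets. Algorithms may know $T$ and the model parameters.

**Gaussian Process Model.** The pair $(f,g)$ is a centered GP with covariance $K\otimes\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$. After changing the sign of $g$ if necessary, we take $\rho\in[0,1]$ and write
$$f=\rho g+s\xi,\qquad s=\sqrt{1-\rho^2},$$
with $g,\xi$ independent draws from $\mathcal{GP}(0,K)$.

**Assumption 2.1.** The sample paths lie in $C^{2,\alpha}(\mathcal X)$ for some $\alpha\in(0,1)$. The reproducing kernel Hilbert space $\mathcal H$ of $K$ is dense in $C^1(\mathcal X)$.

Appendix D verifies this for the SE kernel and for Matérn kernels with $\nu>2$. Stationarity is not required.

**Notations.** Let $g\in C^2(\mathcal X)$ have a unique maximizer $x_*$. Define its gap function, free coordinates and curvature by
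$$\Delta=g(x_*)-g,\qquad I=\{i:0<x_{*,i}<1\},\qquad H=-\nabla^2_{II}g(x_*).$$
Call $g$ *$\lambda$-regular* if

- **(R1)** $\Delta(x)\ge\lambda|x-x_*|^2$ on $\mathcal X$;
- **(R2)** $x_{*,i}\in[\lambda,1-\lambda]$ for $i\in I$;
- **(R3)** $|\partial_ig(x_*)|\ge\lambda$ for $i\notin I$.

Call $g$ *regular* if this holds for some $\lambda>0$. Sample paths are almost surely regular (Lemma B.1). For regular $g$ we have $H\succ0$, and we set $\ell\phi=H^{-1/2}\nabla_I\phi(x_*)\in\mathbb R^I$. Vectors in $\mathbb R^I$ are padded with zeros when added to points of $\mathcal X$.

A *design* is a finite sum $\pi=\sum_jp_j\delta_{z_j}$ with $p_j>0$ and $z_j\in\mathcal X$, possibly empty. We write $\mathrm{Var}_\pi$ for the posterior variance after observing each $\xi(z_j)$ with noise variance $1/p_j$. For $\tau>0$, define
$$\mathrm{cost}_g(\pi,\tau)=\frac1\tau\int\Delta\,d\pi+\frac\tau2\sum_{i\in I}\mathrm{Var}_\pi(\ell_i\xi),\qquad v_g(\tau)=\inf_\pi\mathrm{cost}_g(\pi,\tau).\tag{2}$$
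Averaging over $g\sim\mathcal{GP}(0,K)$, put
$$V(\tau)=\mathbb E\,v_g(\tau),\qquad V(0)=0,\qquad d_K=\mathbb E|I|\le d.$$
Finally, $G_j$ is the grid of mesh $h_j=2^{-j}$ in $\mathcal X$, boundary included, and $[x]_j$ is a point of $G_j$ nearest to $x$.

## 3. The PA-ETC Algorithm

Prediction-Augmented Explore-Then-Commit (PA-ETC) uses the offline data to choose among finitely many online plans. Its parameters are
$$L=\log^2T,\qquad\omega=e^{\sqrt{\log T}},\qquad\lambda=\omega^{-3},\qquad u=\omega^7T^{-1/4}.$$
The quantity $\omega$ grows faster than every power of $L$ and more slowly than every positive power of $T$.

**Offline Stage Design.** Let $G^{\rm off}$ be the coarsest grid $G_j$ with mesh at most $T^{-1/4}/L$. Query the predictor $\lceil TL^4\rceil$ times at each of its points.

**Online Stage Design.** A *list plan* queries a fixed list of at most $T$ points of $G^{\rm off}$, with repetitions allowed. It then commits to a maximizer of the posterior mean of $f$, meaning that it plays this point in all remaining rounds. The *Newton plan* is Algorithm 1, which ignores the predictor. PA-ETC executes whichever of these plans minimizes $\mathbb E[R_T\mid\mathcal D^{\rm off}]$. Making this choice requires no further queries.

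> **Algorithm 1 (Newton plan).** Project all queries onto $\mathcal X$, and stop after $T$ rounds. Write $\bar y$ for sample averages. Set $q=2$, and let $J$ be the first level with $h_J\le\omega T^{-1/4}$.
>
> 1. **Localize.** Start with all of $G_0$ active. At each level $j=0,\dots,J$, make $n_j=\lceil h_j^{-2q}\rceil$ sweeps, each of which queries every active point once. After sweep $n$, drop the points whose average at this level is more than $3L/\sqrt n$ below the best active average. Start the next level with the points of $G_{j+1}$ within sup-distance $h_j$ of a survivor. Let $\hat x$ be any survivor of level $J$, and let $\hat I=\{i:0<\hat x_i<1\}$.
>
> 2. **Estimate the curvature.** If $\hat I=\emptyset$, or if $\hat x_i\notin[\lambda/2,1-\lambda/2]$ for some $i\in\hat I$, commit to $\hat x$. Otherwise use $\lceil(u\lambda)^{-4}\rceil$ queries per point to form
> $$\hat H_{ij}=-\frac1{4u^2}\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,\bar y(\hat x+u\sigma e_i+u\sigma'e_j),\qquad i,j\in\hat I.$$
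> Unless $\hat H\succeq\lambda\,\mathrm{Id}$, commit to $\hat x$.
>
> 3. **Estimate the slope and commit.** Use $\lceil\eta\sqrt T/(2u^2)\rceil$ fresh queries per point to form
> $$\hat b_i=\frac{\bar y(\hat x+u\hat H^{-1/2}e_i)-\bar y(\hat x-u\hat H^{-1/2}e_i)}{2u},\qquad i\in\hat I.$$
> Commit to $\hat x+\hat H^{-1/2}\hat b$.

To motivate Step 3, consider one direction of unit curvature. Spending regret $S/2$ on probes leaves slope variance $\eta^2/S$, and committing then costs $T\eta^2/(2S)$. The sum is smallest at $S=\eta\sqrt T$, where it equals $\eta\sqrt T$.

## 4. Theoretical Guarantees

The parameters $K,d,\eta,\eta_{\rm ML}$ are fixed throughout.

**Theorem 4.1 (Exact Cumulative Regret).** *Under Assumption 2.1, as $T\to\infty$ and uniformly in $\rho$,*
$$\mathcal R^*(T,\rho)=\eta\sqrt T\left[V\!\left(\frac{(1-\rho^2)\sqrt T}{\eta}\right)+o(1)\right].$$
*The expected regret of PA-ETC has the same expansion. The function $V$ is continuous and nondecreasing on $[0,\infty)$, satisfies $0<V(\tau)<d_K$ for $\tau>0$, and tends to $d_K$ as $\tau\to\infty$.*

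*Proof.* See Appendix B. ∎

Compared with (1), the factor $\sqrt{\beta_T\gamma_T}$ disappears, and no algorithm can improve the remaining constant.

**Corollary 4.2 (When Predictions Help).** *Suppose Assumption 2.1 holds.*

*(a) For every fixed $|\rho|<1$, we have $\mathcal R^*(T,\rho)\sim d_K\,\eta\sqrt T$. The Newton plan attains this without using the predictor.*

*(b) There are $c,C>0$ such that, for all $T\ge1$ and all $\rho$,*
$$c\min\{(1-\rho^2)T,\sqrt T\}\le\mathcal R^*(T,\rho)\le C\min\{(1-\rho^2)T,\sqrt T\}.$$

*(c) For each $\delta\in(0,1)$ and all sufficiently large $T$, the Newton plan has $R_T\le2\eta\sqrt T\,(d+\log(2/\delta))$ with probability at least $1-\delta$.*

Part (a) concerns the best possible algorithm. Predictions may still improve a particular algorithm, or help at a moderate horizon.

The remaining Matérn kernels obey the upper bound in (b) up to logarithmic factors.

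**Theorem 4.3 (Rough Kernels).** *For a Matérn kernel with $0<\nu\le2$, there is $C$ such that, for all $T\ge2$ and all $\rho$,*
$$\mathcal R^*(T,\rho)\le C\min\{(1-\rho^2)T,\ \sqrt T\,(\log T)^{2+4d/\nu}\}.$$

*Proof.* See Appendix C. ∎

The scope of these results differs from that of (1). Chen and Tong allow any compact convex domain and any kernel satisfying their Lipschitz tail condition, and their bound is simultaneous in $T$. We use a cube, a known horizon, and the kernels specified above.

## 5. Conclusions

For smooth priors, the first-order value of a predictor is governed by the single number $(1-\rho^2)\sqrt T/\eta$. When this number is large, each free coordinate of the maximizer costs $\eta\sqrt T$, with or without predictions. When it is small, the optimal regret is of order $(1-\rho^2)T$.

We give no rate for the $o(1)$ term, and the selection among list plans is not computationally efficient. A practical algorithm with the optimal constant remains to be found, as does the sharp dependence on $\rho$ for $\nu\le2$.

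## Impact Statement

This work is theoretical and reports no experiments. It may help in judging when a more accurate predictor is worth its cost.

## A. Related Work

For smooth one-dimensional priors, Scarlett (2018) proved bounds $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$. Iwazaki (2025) and Takeno and Iwazaki (2026) obtained high-probability $\tilde O(\sqrt T)$ bounds in all dimensions for smooth kernels. Zheng (2026) obtained the expected regret bounds quoted in Section 1 by counting near-optimal grid cells in expectation. The count in Lemma B.6 is a cruder form of that idea. For Brownian motion, near-optimal points were counted by Grill et al. (2018), and noisy optimization was analyzed by Wang et al. (2022).

Our model, and the decomposition $f=\rho g+s\xi$, are those of Chen and Tong (2026). Lin et al. (2025) bound the regret of transfer learning through the information gain of a difference function. Huang et al. (2026) exploit correlated observation noise, which is absent here. Bu et al. (2022) find phase transitions in parametric pricing with offline data.

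Step 1 of Algorithm 1 combines successive elimination (Even-Dar et al., 2006) with grid refinement, as in de Freitas et al. (2012) and Scarlett (2018). Finite-difference search goes back to Kiefer and Wolfowitz (1952). Regret of order $d\sqrt T$ is known under global curvature assumptions (Rusmevichientong and Tsitsiklis, 2010; Akhavan et al., 2020). Sharp constants from front-loaded exploration appear, for a parametric model, in arXiv:2612.11287. Problem (2) is analogous to the allocation problem for logarithmic regret in Lattimore and Szepesvári (2017). Lemma B.1 makes the uniqueness argument of Kim and Pollard (1990) quantitative by means of a maximal inequality.

## B. Proof of Theorem 4.1

We write $\|\phi\|$ for the largest of the sup norms of $\phi$, its gradient and its Hessian. The norm $\|\phi\|_{2,\alpha}$ also dominates the Hölder constant of the Hessian. Constants $C$ may change from line to line. In B.2–B.4 they may depend on a fixed regular function $g$.

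An event is *negligible* if its probability decays faster than every power of $T$. Since $R_T\le2T\|f\|_\infty$, such an event contributes $o(1)$ to $\mathbb ER_T$ by Cauchy–Schwarz. Appendix D lists the standard Gaussian facts we use.

### B.1. Regularity of the Maximizer

**Lemma B.1 (Quantitative regularity).** *For $f\sim\mathcal{GP}(0,K)$, every $\Lambda\ge1$ and every $\lambda\in(0,1)$,*
$$\mathbb P(\|f\|\le\Lambda,\ f\text{ is not }\lambda\text{-regular})\le C\Lambda^d\lambda.$$
*In particular, $f$ is almost surely regular.*

*Proof.* By approximating the coordinate functions in $C^1$, choose nonzero $\phi_1,\dots,\phi_d\in\mathcal H$ with
$$\sum_i(\phi_i(x)-\phi_i(x'))^2\ge|x-x'|^2/4\qquad\text{for all }x,x'.$$
Fix one of them, $\phi$, and write $f=F+Z\phi$, where $Z\sim\mathcal N(0,\|\phi\|_{\mathcal H}^{-2})$ is independent of $F$.

Condition on $F$. The function $\Gamma(z)=\max(F+z\phi)$ is convex, and $\Gamma''$ is a measure of mass at most $2\|\phi\|_\infty$. By the Hardy–Littlewood maximal inequality, for each $a>0$ the set
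$$\{z:\Gamma''([z-t,z+t])>at\text{ for some }t>0\}$$
has length at most $C/a$. So $Z$ avoids it with probability at least $1-C/a$. In that case, writing $\Delta=\max f-f$, we have for all $x$ and $t$
$$\Gamma(Z)-\Delta(x)+t\phi(x)\le\Gamma(Z+t)\le\Gamma(Z)+t\Gamma'(Z)+at^2/2.$$
Optimizing over $t$ gives $\Delta(x)\ge(\phi(x)-\Gamma'(Z))^2/(2a)$. In particular, $\Gamma'(Z)=\phi(x_*)$ for any maximizer $x_*$. Summing over the $\phi_i$ yields $\Delta(x)\ge|x-x_*|^2/(8da)$. With $a=1/(8d\lambda)$, uniqueness and (R1) fail with probability at most $C\lambda$.

For (R2) and (R3), fix a possible free set $I$ and a grid of mesh $h\le\lambda/(d\Lambda)$. Let $z$ be the rounding of $x_*$ to this grid. Then $z_i\in\{0,1\}$ for $i\notin I$. When $\|f\|\le\Lambda$, we also have $|\nabla f(z)-\nabla f(x_*)|\le d\Lambda h\le\lambda$, so $|\nabla_If(z)|\le d\Lambda h$. Subvectors of $\nabla f$ at a fixed point have uniformly bounded densities.

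- If (R2) fails, $z$ is one of at most $C\lambda h^{-|I|}$ grid points. Each satisfies the gradient condition with probability at most $C(\Lambda h)^{|I|}$.
- If (R3) fails, $z$ is one of at most $Ch^{-|I|}$ grid points, and also $|\partial_if(z)|\le2\lambda$ for some $i\notin I$. Each point satisfies both conditions with probability at most $C\lambda(\Lambda h)^{|I|}$.

A union bound proves the inequality. Let $\lambda\to0$ and then $\Lambda\to\infty$ for the last claim. ∎

### B.2. Expanding Around the Maximizer

Fix a regular $g$, and put $w(x)=H^{1/2}(x-x_*)_I$. By Taylor's theorem, (R1) and (R3),
$$|x-x_*|^2+|(x-x_*)_{I^c}|\le C\Delta(x).$$
Hence, for every $\phi\in C^2(\mathcal X)$ and $x\in\mathcal X$,
$$|\phi(x)-\phi(x_*)-\ell\phi\cdot w(x)|\le C\|\phi\|\Delta(x).\tag{3}$$
The same inequality controls the remainder in the second-order expansion of $g$. As $x\to x_*$,
$$\sum_{i\notin I}|\partial_ig(x_*)|\,|x_i-x_{*,i}|+\tfrac12|w(x)|^2=(1+o(1))\Delta(x).\tag{4}$$
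For $y\in\mathbb R^I$, let $\Pi(y)$ be the projection of $x_*+H^{-1/2}y$ onto $\mathcal X$.

**Lemma B.2 (Small residuals).** *Fix $\xi\in C^2(\mathcal X)$, and let $b=\ell\xi$ and $f_s=\sqrt{1-s^2}\,g+s\xi$. As $s\downarrow0$,*
$$\frac{f_s(\Pi(sy))-f_s(x_*)}{s^2}\to b\cdot y-\tfrac12|y|^2,\qquad\frac{\max f_s-f_s(x_*)}{s^2}\to\tfrac12|b|^2.$$
*The first limit is locally uniform in $y$. For $s\le1/2$, both ratios are at most $C(\|\xi\|^2+|y|^2)$ in absolute value.*

*Proof.* The point $\Pi(sy)$ differs from $x_*$ only in the coordinates $I$, and by at most $Cs|y|$. Since $\nabla_Ig(x_*)=0$, this bounds the first ratio. For small $s$ we have $w(\Pi(sy))=sy$, so the first limit follows from (3) and (4).

By (R1), a maximizer $x_s$ of $f_s$ satisfies $\sqrt{1-s^2}\,\Delta(x_s)\le Cs\|\xi\|\sqrt{\Delta(x_s)}$. Thus $\Delta(x_s)\le Cs^2\|\xi\|^2$, which bounds the second ratio. By (3) and (4),
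$$f_s(x_s)-f_s(x_*)\le sb\cdot w(x_s)-\tfrac12|w(x_s)|^2+o(s^2)\le\tfrac12s^2|b|^2+o(s^2).$$
The first limit at $y=b$ gives the reverse inequality. ∎

### B.3. The Dual Design Problem

Call $\Phi=(\phi_i)_{i\in I}\in\mathcal H^I$ *feasible* if $|\Phi|^2\le2\Delta$ on $\mathcal X$. Define
$$D_\tau(\Phi)=\sum_{i\in I}\Big(\ell_i\phi_i-\frac{\|\phi_i\|_{\mathcal H}^2}{2\tau}\Big),$$
and let $A$ be the matrix with rows $\ell\phi_i$. A feasible $\Phi$ vanishes at $x_*$, so $\Phi=Aw+O(\Delta)$ by (3). Letting $x\to x_*$ along the free coordinates and using (4) gives
$$\|A\|_{\rm op}\le1.\tag{5}$$
Call a design *rational* if its points are dyadic and its weights are rational. There are countably many such designs.

**Lemma B.3 (Duality).** *We have $v_g(\tau)=\sup\{D_\tau(\Phi):\Phi\text{ feasible}\}$, and the infimum in (2) may be restricted to rational designs. Moreover, $V$ has the properties stated in Theorem 4.1.*

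*Proof.* If $I=\emptyset$, both sides vanish, so assume otherwise. Denote the supremum by $D$. The variance formula (11), with test functions $\phi_i/\tau$, gives
$$\mathrm{cost}_g(\pi,\tau)=\sup_{\Phi\in\mathcal H^I}\Big\{D_\tau(\Phi)+\frac1\tau\int\big(\Delta-\tfrac12|\Phi|^2\big)d\pi\Big\}\ge D.\tag{6}$$

Fix $\delta>0$. The set $\{\Phi:D_\tau(\Phi)\ge D+\delta\}$ is closed, bounded and convex, hence weakly compact. It contains no feasible point. By continuity, feasibility is equivalent to the weakly closed constraints $|\Phi(z)|^2\le2\Delta(z)$ at all dyadic $z\ne x_*$. So finitely many of these constraints already force $D_\tau<D+\delta$.

These finitely many convex constraints hold strictly at $\Phi=0$. Lagrange duality under Slater's condition (Luenberger, 1969, §8.6) therefore gives nonnegative weights at their points for which the supremum in (6) is at most $D+\delta$. Round the weights slightly upward to positive rationals. This changes the first term of (2) arbitrarily little and does not increase the second. This proves the first two claims, and shows that $v_g(\tau)$ is measurable in $g$.

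The dual formula shows that $v_g$ is nondecreasing, and (2) shows that $v_g(\tau)/\tau$ is nonincreasing. So $v_g$ is continuous on $(0,\infty)$. The empty design gives $v_g(0+)=0$. For feasible $\Phi$, we have $\ell_i\phi_i\le1$ by (5), and $|\ell_i\phi_i|\le C\|\phi_i\|_{\mathcal H}$. Therefore
$$v_g(\tau)\le|I|\max_{t\le1}\Big(t-\frac{t^2}{2C^2\tau}\Big)<|I|.$$

For the limit at infinity, use (4) to choose a smooth cutoff $\chi$, equal to one near $x_*$, with $|\chi w|\le(1+\delta)\sqrt{2\Delta}$. Choose $\kappa\in\mathcal H$ with $\kappa(x_*)=1$ and $\nabla\kappa(x_*)=0$. Approximate $\chi w$ in $C^1$ by elements of $\mathcal H^I$, and subtract multiples of $\kappa$ so that the approximants $\Psi$ vanish at $x_*$. By (R1), a sufficiently close approximant satisfies
$$|\Psi|\le(1+2\delta)\sqrt{2\Delta},\qquad\sum_i\ell_i\psi_i\ge|I|-\delta.$$
Since $\Psi/(1+2\delta)$ is feasible, $v_g(\tau)\to|I|$ as $\tau\to\infty$. Monotonicity of $v_g(\tau)/\tau$ then gives $v_g(\tau)>0$ for all $\tau>0$.

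Dominated convergence transfers these properties to $V$. The strict inequalities persist because the maximizer is interior with positive probability, as the prior has full support in $C(\mathcal X)$. ∎

### B.4. Bounding the Regret from Below

**Lemma B.4 (Known predictor).** *Fix a regular $g$ and $\tau>0$. Let $s^2=\tau\eta/\sqrt T$ and $f=\sqrt{1-s^2}\,g+s\xi$, where $\xi\sim\mathcal{GP}(0,K)$. Every sequence of randomized algorithms, even with knowledge of $g$, satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb ER_T}{\eta\sqrt T}\ge v_g(\tau).$$

*Proof.* Assume $I\ne\emptyset$. Fix a feasible $\Phi$ and $\delta\in(0,1)$, and take $\kappa$ as above. Constants may depend on these choices unless stated otherwise.

*Step 1: a pointwise inequality.* By (3) and (4), there is a neighborhood $U$ of $x_*$ on which $|w|^2\le(2+\delta)\Delta$ and $|\Phi|^2-|Aw|^2\le\delta\Delta$. Put $\bar w=w\mathbf 1_U$. Using feasibility outside $U$, we have everywhere
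$$|\Phi|^2+|\bar w|^2-|A\bar w|^2\le2(1+\delta)\Delta.$$
Let $m\in\mathbb R^I$ and $a=Am$. By (5), $|\bar w-m|\ge|A\bar w-a|$, so
$$2(1+\delta)\Delta-2m\cdot\bar w+|m|^2\ge|\Phi|^2-2a\cdot A\bar w+|a|^2.$$
Since $\Delta$ is bounded away from zero outside $U$, (3) remains true with $\bar w$ in place of $w$. Applied to $\kappa\phi_i$ and $\kappa^2$, it gives $|\kappa\Phi-A\bar w|+|\kappa^2-1|\le C\Delta$. Hence
$$\Delta-m\cdot\bar w+\tfrac12|m|^2\ge\tfrac12|\Phi-a\kappa|^2-(\delta+C|m|+C|m|^2)\Delta.\tag{7}$$

*Step 2: decomposing the regret.* Let $\mathcal F$ be generated by the complete history and the algorithm's randomness. Put $b=\ell\xi$ and take $m=s\,\mathbb E[b\mid\mathcal F]$. By (3) with $\bar w$,
$$r_t\ge[\max f-f(x_*)]+\Delta(x_t)-sb\cdot\bar w(x_t)-(s^2+Cs\|\xi\|)\Delta(x_t).$$
By Lemma B.2 and dominated convergence, the bracket has expectation
$$\tfrac12s^2\,\mathbb E|b|^2+o(s^2)=\tfrac12\mathbb E|m|^2+\tfrac12s^2\,\mathbb E\sum_i\mathrm{Var}(b_i\mid\mathcal F)+o(s^2).$$
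Since $x_t$ is $\mathcal F$-measurable, $\mathbb E[sb\cdot\bar w(x_t)]=\mathbb E[m\cdot\bar w(x_t)]$. Summing over $t$ and applying (7) gives
$$\mathbb ER_T\ge\mathbb E\Big[\frac12\sum_t|\Phi-a\kappa|^2(x_t)+\frac{Ts^2}2\sum_i\mathrm{Var}(b_i\mid\mathcal F)\Big]-\mathbb E\Big[(\delta+\Theta)\sum_t\Delta(x_t)\Big]-o(\sqrt T),\tag{8}$$
where $\Theta=s^2+C(s\|\xi\|+|m|+|m|^2)$.

*Step 3: the main term.* The posterior variances are those of the realized design $(s^2/\eta^2)\sum_t\delta_{x_t}$. For each history, apply (11) with the test function $(\phi_i-a_i\kappa)/\tau$. Using $\ell\kappa=0$ and $Ts^4=\tau^2\eta^2$, we get
$$\frac{Ts^2}2\sum_i\mathrm{Var}(b_i\mid\mathcal F)\ge\eta\sqrt T\sum_i\Big(\ell_i\phi_i-\frac{\|\phi_i-a_i\kappa\|_{\mathcal H}^2}{2\tau}\Big)-\frac12\sum_t|\Phi-a\kappa|^2(x_t).$$
The sum over queries cancels against the one in (8). Since $\mathbb E|a|^2=O(s^2)$, the first expectation in (8) is at least $\eta\sqrt T\,(D_\tau(\Phi)-o(1))$.

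*Step 4: the error term.* We have $\Theta\le\delta+\Theta^4/\delta^3$ and $\mathbb E\Theta^4=O(s^4)=O(1/T)$. As $\Delta$ is bounded, the second expectation in (8) is at most $2\delta\,\mathbb E\sum_t\Delta(x_t)+O(1)$.

Suppose $g$ is $\lambda_0$-regular. For small $s$,
$$r_t\ge f(x_*)-f(x_t)\ge\tfrac34\Delta(x_t)-s\|\xi\|\sqrt{\Delta(x_t)/\lambda_0}\ge\tfrac12\Delta(x_t)-s^2\|\xi\|^2/\lambda_0.$$
Substituting into (8),
$$(1+4\delta)\,\mathbb ER_T\ge\eta\sqrt T\,\big(D_\tau(\Phi)-4\delta\tau\,\mathbb E\|\xi\|^2/\lambda_0-o(1)\big).$$
Let $T\to\infty$, then $\delta\to0$. Taking the supremum over $\Phi$ and using Lemma B.3 finishes the proof. ∎

### B.5. Bounding the Regret of the Newton Plan

In this subsection $x_*$, $\Delta$, $I$ and $H$ refer to $f$. The first lemma allows any $q\in(0,2]$ and any final level $J$, and does not use Assumption 2.1.

**Lemma B.5 (Localization).** *Suppose that $\|f\|_\infty\le L$, that every average of $n$ observations formed in Step 1 has error at most $L/\sqrt n$, and that for some maximizer $x_*$,*
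$$\Delta([x_*]_j)\le L/\sqrt{n_j}\qquad\text{for all }j\le J.\tag{9}$$
*Let $M_j=|\{x\in G_j:\Delta(x)\le6Lh_j^q\}|$. Then every survivor of level $j$ has gap at most $6Lh_j^q$, and Step 1 incurs regret at most $CL\sum_{j\le J}M_jh_j^{-q}$.*

*Proof.* Suppose $[x_*]_j$ is active at the start of level $j$. After sweep $n$, its average is at least $\max f-2L/\sqrt n$, and no average exceeds $\max f+L/\sqrt n$. So it is never dropped. As $[x_*]_{j+1}$ lies within sup-distance $h_j$ of it, induction shows that $[x_*]_j$ is active at every level.

Every survivor of sweep $n$ therefore has gap at most $6L/\sqrt n$. An active point at level $j$ costs at most $2L+\sum_{n<n_j}6L/\sqrt n\le CLh_j^{-q}$. Level $0$ starts with $2^d$ points, and level $j+1$ starts with at most $5^dM_j$. ∎

**Lemma B.6 (Newton plan).** *There are independent standard normal variables $Z_1,\dots,Z_d$, depending only on the online noise, and a variable $Q_T\ge0$ with $\mathbb EQ_T=o(\sqrt T)$, such that*
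$$R_T\le\frac{\eta\sqrt T}{2}\sum_{i\in I}(1+Z_i^2)+Q_T.$$

*Proof.* Since $r_t\ge0$, we may bound the regret as if all steps were completed and the committed point were then played $T$ times. Draw the noise in advance for each level and grid point in Step 1, and for each probe index in Steps 2 and 3. Let $Z_i$ be the standardized noise in $\hat b_i$.

Let $\mathcal E$ be the event that $\|f\|_{2,\alpha}\le L/d$ and that every average of $n$ noise variables which the plan could form is at most $L/\sqrt n$ in absolute value. There are polynomially many such averages, so $\mathcal E^c$ is negligible. We work on $\mathcal E$ with $T$ large. All $o(\cdot)$ terms below are deterministic.

*Cost of Step 1.* Rounding moves only the free coordinates of $x_*$, in which the gradient vanishes. So (9) holds.

Suppose $x\in G_j$ has gap at most $6Lh_j^2$, and $0<x_i<1$. Comparing $f(x)$ with $f(x\pm h_je_i)$ gives $|\partial_if(x)|\le7Lh_j$. If $x$ has $k$ such coordinates, these derivative bounds hold with probability at most $C(Lh_j)^k$. There are at most $Ch_j^{-k}$ grid points of this kind. Thus $\mathbb E[M_j\mathbf 1_{\mathcal E}]\le CL^d$.

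By Lemma B.5, the expected cost of Step 1 is $O(L^{d+1}\sqrt T/\omega^2)=o(\sqrt T)$, and
$$\Delta(\hat x)\le\Delta_0:=6L\omega^2/\sqrt T.$$

*Cost of Step 2.* The probes lie in $\mathcal X$ and are symmetric about $\hat x$, so first-order terms cancel. The cost is at most
$$C(u\lambda)^{-4}(\Delta_0+Lu^2)\le CL\sqrt T/\omega^2=o(\sqrt T).$$
Bounding bias and noise separately gives $\|\hat H+\nabla^2_{\hat I\hat I}f(\hat x)\|_{\rm op}\le CL(u^\alpha+\lambda^2)\le CL\lambda^2$.

*Cost of Step 3.* Suppose both tests in Step 2 are passed. Then $F(y)=f(\hat x+\hat H^{-1/2}y)$ is defined on the ball $\mathcal B=\{y\in\mathbb R^{\hat I}:|y|\le T^{-1/8}\}$. On this ball,
$$\|\nabla^2F+\mathrm{Id}\|_{\rm op}\le\theta:=CL\lambda,$$
and $\nabla^2F$ has Hölder constant at most $L\lambda^{-2}$.

Each pair of probes $\pm ue_i$ costs at most $2\Delta_0+(1+\theta)u^2=(1+o(1))u^2$. So the probes cost at most $\frac12|\hat I|\eta\sqrt T+o(\sqrt T)$ in total.

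Let $b^0=\nabla F(0)$. Since $F\le F(0)+\Delta_0$, evaluating $F$ at distance $\sqrt{\Delta_0}$ in the direction of $b^0$ gives $|b^0|\le2\sqrt{\Delta_0}$. The central differences satisfy
$$\hat b_i-b_i^0=\sigma_TZ_i+O(L\lambda^{-2}u^{1+\alpha}),\qquad\sigma_T^2\le\eta/\sqrt T,\qquad|Z_i|\le CL.$$
The bias is at most $T^{-(1+\alpha)/4+o(1)}$. In particular $|\hat b|^2\le C\Delta_0$, so $\hat b\in\mathcal B$. Taylor's theorem gives
$$\max_{\mathcal B}F\le F(0)+\frac{|b^0|^2}{2(1-\theta)},\qquad F(\hat b)\ge F(0)+b^0\cdot\hat b-\frac{1+\theta}2|\hat b|^2.$$
Since $\theta\Delta_0=O(L^2\omega^{-1}T^{-1/2})$, it follows that
$$T\big(\max_{\mathcal B}F-F(\hat b)\big)\le\frac T2|\hat b-b^0|^2+CT\theta\Delta_0\le\frac{\eta\sqrt T}2\sum_{i\in\hat I}Z_i^2+o(\sqrt T).$$

*If $f$ is $\lambda$-regular.* By (R1), $|\hat x-x_*|\le\sqrt{\Delta_0/\lambda}=T^{-1/4+o(1)}$. For $i\notin I$, (R3) gives
$$\lambda|\hat x_i-x_{*,i}|\le\Delta_0+L|\hat x-x_*|^2<\lambda h_J.$$
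Both coordinates are multiples of $h_J$, so they are equal. Together with (R2), this shows that $\hat I=I$.

If $I=\emptyset$, the plan commits to $x_*$. Otherwise the first test is passed by (R2). The second is passed because $H\succeq2\lambda\,\mathrm{Id}$ and $\|\hat H-H\|_{\rm op}=o(\lambda)$. Moreover $\hat H^{1/2}(x_*-\hat x)_I\in\mathcal B$, so $\max_{\mathcal B}F=\max f$. Adding the costs above gives the claimed bound.

*If $f$ is not $\lambda$-regular.* Either the plan commits to $\hat x$, or Step 3 is run and $\max_{\mathcal B}F\ge\max f-\Delta_0$. In both cases the regret after Step 1 is at most $T\Delta_0+CL^2\sqrt T\le CT\Delta_0$. By Lemma B.1, the contribution to the expectation is at most
$$CL^d\lambda\cdot T\Delta_0=O(L^{d+1}\sqrt T/\omega)=o(\sqrt T).$$
Collect this term, the cost of Step 1, the deterministic errors and $R_T\mathbf 1_{\mathcal E^c}$ into $Q_T$. ∎

### B.6. Proof of Theorem 4.1

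Set $V(\infty)=d_K$. By Lemma B.3, $V$ is continuous on the compact interval $[0,\infty]$. To prove uniformity, it therefore suffices to consider sequences of horizons and correlations along which $\tau_T=s^2\sqrt T/\eta$ converges to some $\tau\in[0,\infty]$.

**Lower bound.** There is nothing to prove if $\tau=0$. Otherwise fix $\tau'\in(0,\tau)$, and put $s'^2=\tau'\eta/\sqrt T$, which is eventually less than $s^2$. Write $s\xi=\sqrt{s^2-s'^2}\,\xi_1+s'\xi_2$ with independent copies $\xi_1,\xi_2$. Then
$$f=\sqrt{1-s'^2}\,g'+s'\xi_2,$$
where $g'\sim\mathcal{GP}(0,K)$ and $\xi_2$ is independent of $(g,g')$. Given $g'$, the function $g$ and all prediction noise act as internal randomness of the algorithm. Lemma B.4 and Fatou's lemma give $\liminf\mathbb ER_T/(\eta\sqrt T)\ge V(\tau')$ for every sequence of algorithms. Let $\tau'\uparrow\tau$.

**Upper bound for $\tau=\infty$.** PA-ETC has expected regret no larger than the Newton plan. Lemma B.6 bounds the latter by $\eta\sqrt T(d_K+o(1))$.

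**Upper bound for $\tau=0$.** Let $\bar g$ be the piecewise multilinear interpolant of the offline averages. Its error is at most $C\|g\|$ times the squared mesh, plus the largest averaged noise. So $\|g-\bar g\|_\infty\le C/(L\sqrt T)$, both in expectation and outside a negligible event.

A maximizer of $\bar g$ is independent of $\xi$, and $\mathbb E\max g=\mathbb E\max f$. Playing this point in every round therefore gives
$$\mathbb ER_T\le T\big[(1-\rho)\,\mathbb E\max f+2\,\mathbb E\|g-\bar g\|_\infty\big].\tag{10}$$
Since $1-\rho\le s^2$, this is $o(\sqrt T)$. The plan with the empty list does at least as well.

**Upper bound for $0<\tau<\infty$.** We build a comparison strategy. Draw $\tilde g$ from the posterior of $g$ given $\mathcal D^{\rm off}$. Then $(\tilde g,\mathcal D^{\rm off})$ has the law of $(g,\mathcal D^{\rm off})$, and is independent of $\xi$ and the online noise. Comparing both functions with $\bar g$ gives $\|g-\tilde g\|_\infty\le C/(L\sqrt T)$ outside a negligible event. From here on, $\Delta$, $\ell$ and $\Pi$ refer to $\tilde g$, and $\tilde f=\rho\tilde g+s\xi$.

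Fix $\delta>0$ and an enumeration of the rational designs. Let $\pi=\sum_jp_j\delta_{z_j}$ be the first with $\mathrm{cost}_{\tilde g}(\pi,\tau)\le v_{\tilde g}(\tau)+\delta$. Let $W$ be the matrix that maps observations under $\pi$ to the posterior mean of $\ell\xi$. Query each $z_j$ exactly $k_j=\lceil\eta^2p_j/s^2\rceil$ times, put $Y_j=(\bar y(z_j)-\rho\tilde g(z_j))/s$, and commit to $\Pi(sWY)$.

For large $T$ and outside the negligible event, $|Y-Y^0|_\infty\le s$, where
$$Y_j^0=\xi(z_j)+\frac{\eta}{s\sqrt{k_j}}\zeta_j$$
and the $\zeta_j$ are the standardized noise averages. The regret is then at most $U_T+C\sqrt T/L$, where
$$U_T=\sum_jk_j\big(\Delta(z_j)+2s\|\xi\|\big)+T\sup_{|y-Y^0|_\infty\le s}\big[\max\tilde f-\tilde f(\Pi(sWy))\big].$$

Now $k_j/(\eta\sqrt T)\to p_j/\tau$ and $Y_j^0\to Y_j^\infty:=\xi(z_j)+\zeta_j/\sqrt{p_j}$. For each regular $\tilde g$, Lemma B.2 and dominated convergence give
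$$\frac{\mathbb E[U_T\mid\tilde g]}{\eta\sqrt T}\to\frac1\tau\int\Delta\,d\pi+\frac\tau2\,\mathbb E\big[|\ell\xi-WY^\infty|^2\mid\tilde g\big]=\mathrm{cost}_{\tilde g}(\pi,\tau).$$

Let $\mathcal A_T$ be the event that the list has length at most $T$, lies in $G^{\rm off}$, and satisfies $\mathbb E[U_T\mid\tilde g]\le\eta\sqrt T(v_{\tilde g}(\tau)+2\delta)$. This event is determined by $\tilde g$, and $\mathbb P(\mathcal A_T)\to1$. Follow the rule above on $\mathcal A_T$ and the Newton plan otherwise. By Lemma B.6, the expected regret is at most
$$\eta\sqrt T\,\big[V(\tau)+2\delta+d\,\mathbb P(\mathcal A_T^c)+o(1)\big].$$

Given $\mathcal D^{\rm off}$, the draw $\tilde g$ is independent randomization. Replacing the committed point by a posterior mean maximizer cannot increase the expected regret. The strategy then becomes a mixture of the plans available to PA-ETC, so PA-ETC does at least as well. Let $\delta\to0$. ∎

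### B.7. Proof of Corollary 4.2

Part (a) follows from Theorem 4.1 and Lemma B.6. Part (c) follows from Lemma B.6, Markov's inequality for $Q_T$, and the standard bound $\mathbb P(\chi_d^2>2d+3x)\le e^{-x}$.

For the upper bound in (b), Lemma B.6 gives $\mathcal R^*\le C\sqrt T$. Letting the offline budget grow in (10) gives $\mathcal R^*\le Cs^2T$.

For the lower bound, assume $s>0$. Since $V(1)>0$, Theorem 4.1 provides $c$ and $T_0$ such that $\mathcal R^*(T,\rho)\ge c\sqrt T$ whenever $T\ge T_1:=\max\{T_0,\lceil\eta^2/s^4\rceil\}$. For $T<T_1$, let $k=\lceil T_1/T\rceil$. Running an algorithm $k$ times shows that $\mathcal R^*(kT,\rho)\le k\,\mathcal R^*(T,\rho)$. Therefore
$$\mathcal R^*(T,\rho)\ge\frac{cT}{\sqrt{kT}}\ge\frac{cT}{\sqrt{2T_1}}\ge c's^2T.\qquad∎$$

## C. Proof of Theorem 4.3

Inequality (10) needs only continuous sample paths, for which $\mathbb E\|g-\bar g\|_\infty$ can be made arbitrarily small. This gives the first bound.

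For the second, we may assume $T$ is large. Run Step 1 of Algorithm 1 with $q=\nu$, taking for $J$ the first level with $n_J\ge T$. This uses all $T$ rounds, $h_J^{-\nu}\le C\sqrt T$, and the grids have polynomial size. By Lemma B.5, it suffices to show that (9) fails only on a negligible event, and that $\mathbb EM_j\le CL^{2d/\nu}$.

*Rounding error.* Let $k=0$ if $\nu\le1$, and $k=1$ otherwise. The spectral density is comparable to $(1+|\zeta|^2)^{-\nu-d/2}$. Integrating it against $|\zeta|^{2k}\min\{1,h^2|\zeta|^2\}$ shows that the $k$-th derivatives of $f$ have increments of variance at most $Ch^{2(\nu-k)}\log(e/h)$ over sup-distances at most $h\le1$.

Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007) then bound their modulus of continuity at every scale $h_j$, $j\le J$, by $Ch_j^{\nu-k}\log^{3/2}T$, outside a negligible event. When $k=1$, rounding moves only coordinates in which the gradient vanishes at $x_*$. In both cases $\Delta([x_*]_j)\le Ch_j^\nu\log^{3/2}T$, which implies (9).

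*Counting near-optimal points.* Put $a=6Lh_j^\nu$ and $r=(aL)^{1/\nu}=(6L^2)^{1/\nu}h_j$. If $r\ge1$, then $M_j\le|G_j|\le CL^{2d/\nu}$.

Otherwise, fix a smooth $\psi$ supported in the unit ball with $\psi(0)=1$. For $x\in G_j$, let $\psi_x=2a\,\psi((\cdot-x)/r)$. The space $\mathcal H$ is the restriction of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. So $\|\psi_x\|_{\mathcal H}\le Car^{-\nu}=C/L$.

Let $E_x$ be the set of functions whose maximizers all lie within distance $r$ of $x$. If $\Delta(x)\le a$, then $f+\psi_x\in E_x$. By the Cameron–Martin formula, for a variable $Z\sim\mathcal N(0,\|\psi_x\|_{\mathcal H}^2)$,
$$\mathbb P(\Delta(x)\le a)\le\mathbb E\big[\mathbf 1_{E_x}(f)\,e^{Z-\|\psi_x\|_{\mathcal H}^2/2}\big]\le e\,\mathbb P(f\in E_x)+Ce^{-cL^2}.$$
The last step separates the cases $Z\le1$ and $Z>1$. A function belongs to $E_x$ for at most $C(r/h_j)^d\le CL^{2d/\nu}$ grid points $x$. Summing over $G_j$ gives $\mathbb EM_j\le CL^{2d/\nu}$.

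Lemma B.5 now yields $\mathbb ER_T\le CL^{1+2d/\nu}\sqrt T$. ∎

## D. Useful Formulas

**Verifying Assumption 2.1.** Suppose $K$ is stationary, with a nonzero spectral density having a finite moment of some order greater than four. This includes the SE kernel and Matérn kernels with $\nu>2$. Kolmogorov's criterion, applied to the second derivatives, gives $C^{2,\alpha}$ sample paths.

A continuous functional on $C^1(\mathcal X)$ that annihilates $\mathcal H$ defines a compactly supported distribution. Its Fourier transform vanishes almost everywhere on the set where the spectral density is positive. Being real-analytic, it vanishes identically. The functional is therefore zero, and $\mathcal H$ is dense by the Hahn–Banach theorem.

**Consequences of Assumption 2.1.** The following are standard properties of Gaussian measures (Bogachev, 1998).

- The space $\mathcal H$ embeds continuously in $C^2(\mathcal X)$.
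- By Fernique's theorem, $\mathbb P(\|f\|_{2,\alpha}>t)\le Ce^{-ct^2}$.
- The support of the prior in $C(\mathcal X)$ is the closure of $\mathcal H$, which is all of $C(\mathcal X)$.

By density, the map $\phi\mapsto(\phi(x),\nabla\phi(x))$ sends $\mathcal H$ onto $\mathbb R^{1+d}$ for every $x$. This provides the function $\kappa$ used in Appendix B. It also shows that $\mathrm{Cov}(\nabla f(x))$ is positive definite, uniformly in $x$ by continuity and compactness.

**Posterior variance.** Under a design $\pi=\sum_jp_j\delta_{z_j}$, the posterior covariance operator on $\mathcal H$ is $(\mathrm{Id}+\sum_jp_jK(\cdot,z_j)\otimes K(\cdot,z_j))^{-1}$. The variational formula for the inverse of a positive operator gives
$$\mathrm{Var}_\pi(\ell_i\xi)=\sup_{\phi\in\mathcal H}\Big\{2\,\ell_i\phi-\|\phi\|_{\mathcal H}^2-\int\phi^2\,d\pi\Big\}.\tag{11}$$
The same formula holds given an adaptively collected history, with $\pi$ the realized design. This is because the sampling rule contributes no factor depending on $\xi$ to the likelihood.
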